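# Gaussian Process Bandits without Smoothness: No Regret and the Exact Limit on Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bounds for GP-UCB under a Gaussian process (GP) prior assume a finite domain or smooth sample paths. We determine how far these assumptions can be weakened, and which exploration parameters $\beta_t$ remain valid. For nondecreasing schedules, GP-UCB is no-regret under every GP prior with a finite supremum if and only if $\beta_t\to\infty$ and

$$\beta_t\le 2\log t-3\log\log t+\mathcal O(1).$$

For priors with continuous paths, the exact condition is $\beta_t\to\infty$ and $\beta_t=\mathcal O(\log t)$. The Bayesian schedules of Srinivas, Krause, Kakade and Seeger therefore succeed for all continuous priors, but can incur linear regret when the paths have a single discontinuity. Our guarantee rests on a new inequality for the exploration bonuses, which does not involve the information gain. The matching lower bound is a prior that exposes a new family of attractive arms whenever the algorithm begins to settle.

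## 1. Introduction

A common way to optimize a noisy and costly function is to place a GP prior on it and sample wherever the posterior mean plus $\beta_t^{1/2}$ posterior standard deviations is largest. Srinivas et al. (2010) gave the first regret bounds for this rule, GP-UCB. They choose $\beta_t$ so that confidence intervals hold in all rounds, and bound the total width of the intervals by an information gain.

Two remarks in their paper point to the limits of this analysis. On a continuous domain they need differentiable sample paths, and they conjecture that their bound fails for rough ones, such as those of the Ornstein–Uhlenbeck process. In their experiments, they obtain better results after dividing $\beta_t$ by five. This raises two questions: how little may be assumed about the prior, and does the constant in $\beta_t$ matter?

The answers are linked. GP-UCB can be made no-regret under the weakest possible assumption, that the regret is finite, by one schedule that works for all priors and noise levels. Such a schedule must be too small for the usual union bound over rounds. We find the largest admissible schedule up to an additive constant.

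**Related Work.** The Bayesian theory has been refined by Russo & Van Roy (2014), Scarlett (2018) and Iwazaki (2025), and sharper exploration coefficients have been designed for the Squared Exponential kernel (Posterior-Width UCB, 2026). The GP results in these works concern finite domains or smooth paths. Rougher priors have been treated by changing the algorithm, using chaining or adaptive discretization (Contal & Vayatis, 2016; Shekhar & Javidi, 2018; Wang et al., 2022). The resulting rates depend on quantitative regularity of the prior.

Closest to us in generality are Bect et al. (2019). They use martingale arguments to prove consistency of expected improvement and the knowledge gradient for all GPs with continuous paths, and our Lemma 4 is in their spirit. Consistency does not account for the cost of exploration, which is the main issue here.

For finitely many arms, levels close to $2\log t$ with $\log\log$ corrections are familiar from asymptotically optimal index rules (Lai, 1987; Chang & Lai, 1987). There, a larger multiple of $\log t$ costs only a constant factor in regret. In the RKHS setting, Ma & Scarlett (2026) give general minimax lower bounds, and Xu (2026) constructs a kernel on which GP-UCB with information-gain-based schedules has linear regret. Those results concern worst-case functions, whereas our $f$ is drawn from the prior that the algorithm uses. We know of no earlier characterization of the no-regret schedules for either class of priors considered here.

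**Summary.** We prove the following.

- We characterize the schedules for which GP-UCB is no-regret under all bounded priors, and under all continuous priors (Figure 1).
- We bound the exploration bonuses by a quantity that depends on the kernel only through $\mathbb E\|f\|_\infty$.
- For every schedule above the threshold, we construct a continuous kernel on $[0,1]$ for which GP-UCB fails with probability close to one.

| *Sample paths* | Continuous | Bounded |
|---|---|---|
| **Largest $\beta_t$** | $\mathcal O(\log t)$ | $2\log t-3\log\log t+\mathcal O(1)$ |

*Figure 1.* Exact conditions for no regret over each class of priors. Both also require $\beta_t\to\infty$.

## 2. Problem Statement and Background

Let $D$ be a compact metric space and $k$ a continuous covariance function with $k(x,x)\le1$. Let $f\sim GP(0,k)$, in a separable and measurable version. In round $t$ we select $x_t$ and observe $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim N(0,\sigma^2)$ and $\sigma>0$. Write $\mathcal F_t$ for the history after $t$ rounds. Given $\mathcal F_t$, the process $f$ is Gaussian with mean $\mu_t(x)$ and standard deviation $\sigma_t(x)$, and the latter depends only on $x_1,\dots,x_t$. We use the same notation for other variables that are jointly Gaussian with $f$. Finally, $Q(z)=\Pr\{N(0,1)\ge z\}$.

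**Regret.** Let $f^*=\sup_D f$ and $R_T=\sum_{t\le T}(f^*-f(x_t))$. We call an algorithm *no-regret* for a prior if $R_T/T\to0$ almost surely.

### 2.1. Bounded and Continuous Priors

The event $\{f^*<\infty\}$ is a tail event in the series expansion of $f$, so its probability is zero or one. In the first case every algorithm has infinite regret. In the second we call the prior *bounded*, and then $M:=\mathbb E\|f\|_\infty<\infty$ (Ledoux & Talagrand, 1991, Chapter 3). Since $0\le R_T/T\le2\|f\|_\infty$, a no-regret algorithm also has $\mathbb ER_T=o(T)$.

We call the prior *continuous* if its paths are almost surely continuous. Continuous priors are bounded, but the converse fails, even though $k$ is continuous.

### 2.2. GP-UCB & Information Gain

A *schedule* is a deterministic, nondecreasing sequence $\beta_t>0$. With $u_t=\beta_t^{1/2}$, GP-UCB selects a maximizer $x_t$ of the index

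$$U_t(x)=\mu_{t-1}(x)+u_t\sigma_{t-1}(x).$$

Ties may be broken by any measurable rule. We write

$$L_t=U_t(x_t),\qquad s_t=\sigma_{t-1}(x_t),\qquad \Delta_t=u_ts_t,$$

and call $L_t$ the *level* and $\Delta_t$ the *bonus*.

For any sequence of points with kernel matrix $\boldsymbol K_T$,

$$\sum_{t\le T}\log(1+\sigma^{-2}s_t^2)=\log|\boldsymbol I+\sigma^{-2}\boldsymbol K_T| \tag{1}$$

(Srinivas et al., 2010, Lemma 5.3). The maximum information gain $\gamma_T$ is half the largest possible value of (1). The standard analysis uses (1) to obtain $\sum_{t\le T}\Delta_t=\mathcal O(\sqrt{T\beta_T\gamma_T})$.

## 3. No-Regret Schedules

We now state the characterizations. They hold for each fixed $\sigma>0$, and all proofs are in the Appendix.

**Bounded Priors.** Our main result covers every prior for which the regret is finite.

**Theorem 1** *GP-UCB with schedule $(\beta_t)$ is no-regret for every bounded prior if and only if $\beta_t\to\infty$ and*

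$$\limsup_{t\to\infty}\,\big(\beta_t-2\log t+3\log\log t\big)<\infty. \tag{2}$$

*Both conditions are necessary already for $D=[0,1]$.*

Condition (2) implies $Q(u_t)\ge c(\log t)/t$ for some $c>0$ and all large $t$. It thus excludes every schedule for which the failure probabilities $Q(u_t)$ are summable.

The schedules in Theorems 1 and 2 of Srinivas et al. (2010) grow as $4\log t$ and, in dimension $d$, as $(4+4d)\log t$. Both violate (2). The rescaled schedule in their experiments grows as $0.8\log t$ and satisfies it.

When the leading constant exceeds 2, failure already occurs with independent arms.

**Proposition 1** *There is a bounded prior on $[0,1]$, whose paths attain their maximum and are continuous except at $0$, with the following property. For every schedule with $\liminf_t\beta_t/\log t>2$, GP-UCB has $\liminf_T R_T/T\ge1/2$ with positive probability.*

**Continuous Priors.** Continuity of the paths removes the restriction on the constant, but not on the order of growth.

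**Theorem 2** *GP-UCB with schedule $(\beta_t)$ is no-regret for every continuous prior if and only if $\beta_t\to\infty$ and $\beta_t=\mathcal O(\log t)$.*

A stationary GP on an interval, with continuous covariance, is either continuous or unbounded (Belyaev, 1961). For such priors, any schedule of order $\log t$ is therefore no-regret whenever the regret is finite. This includes the Ornstein–Uhlenbeck process. Theorem 2 gives no rate, so it does not decide the conjecture mentioned in Section 1.

## 4. Bounding the Exploration Bonus

The bound $\sqrt{T\beta_T\gamma_T}$ cannot prove Theorem 1. The prior of Proposition 1 has $\gamma_T=\Omega(T/\log T)$, so this bound is at least linear for $\beta_t=c\log t$, whatever the value of $c$. We use the following inequality in its place.

**Theorem 3** *Let the prior be bounded, and let $\beta_t\le2\log t$ for all large $t$. Put $\psi(\Delta)=\Delta\min\{1,\Delta/\sigma\}^2$. Then, with an absolute constant $C$, GP-UCB satisfies*

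$$\sum_{t:\,\beta_t\ge1}\frac{Q(u_t)}{\beta_t}\,\mathbb E\,\psi(\Delta_t)\le C(1+M).$$

For example, if $\beta_t=c\log t+\mathcal O(1)$ with $0<c<2$, then Hölder's inequality gives $\mathbb E\sum_{t\le T}\Delta_t=\mathcal O(T^{(4+c)/6})$ up to logarithmic factors, for every bounded prior.

The proof tracks the lowest future level, $\inf_{n\ge t}L_n$. Consider a round with a bonus of constant size. With probability of order $Q(u_t)$, the index of the sampled point rises by order $1/\beta_t$ and never falls back, which raises all future levels. Since $f$ is bounded, the total of these rises is finite. This accounting is reminiscent of the prevailing charge in Weber's (1992) proof of the Gittins index theorem, where the minimum is taken over the past.

Such rounds must have vanishing frequency if $Q(u_t)/\beta_t$ is at least of order $1/t$. As $Q(u_t)/\beta_t$ is of order $\beta_t^{-3/2}e^{-\beta_t/2}$, this is condition (2).

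## 5. A Matching Lower Bound

**Theorem 4** *Suppose that a schedule violates (2), and let $\eta\in(0,1)$. There is a bounded prior on $[0,1]$, with paths continuous except at $0$, under which GP-UCB satisfies*

$$\Pr\Big\{f^*=1\ \text{ and }\ \limsup_{T\to\infty}R_T/T\ge1/8\Big\}\ge1-\eta.$$

We describe the idea here and give the proof in Appendix C. Take many independent *decoy* arms with standard deviation about $1/u_T$. Their indices are close to 1, while their typical values are close to 0. They distract GP-UCB for about $1/Q(u_T)$ rounds, until it finds one whose value exceeds the index of the others. Near the threshold (2), this is only about $T/\log T$ rounds. We therefore need on the order of $\log T$ families of decoys, which become attractive one after another.

We lock the families with Gaussian vectors that we call *keys*. Learning a key raises the best posterior mean in the later families. Keys are first sampled through *probes*, which are slightly shrunken copies of ordinary arms with a small multiple of a key coordinate added. GP-UCB prefers a new probe to the original arm only when that arm is known accurately. Each attempt to settle thus unlocks more decoys, at a level higher by order $1/\beta_T$. These are the rises counted in Theorem 3.

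## 6. Conclusions

GP-UCB needs no regularity beyond boundedness to be no-regret, provided that its schedule diverges and satisfies (2). Neither condition can be relaxed. With continuous paths, the limit is exactly the logarithmic order chosen by Srinivas et al. (2010).

Our characterizations are asymptotic and concern deterministic, nondecreasing schedules. The prior in Theorem 4 depends on the schedule, and its supremum is not attained on the failure event. For priors that attain their maximum, Theorem 1 and Proposition 1 identify the leading constant 2 but leave the second-order term open.

# A. No-Regret Guarantees

This section proves Theorem 3 and the sufficiency parts of Theorems 1 and 2. The prior is bounded throughout. The martingale $M_t=\mathbb E[\|f\|_\infty\mid\mathcal F_t]$ converges almost surely and in $L_1$, and $\|\mu_t\|_\infty\le M_t$.

## A.1. Permanent Rises of the Level

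**Lemma 1** *Suppose that $X$ has conditional law $N(\mu_n(X),\sigma_n^2(X))$ given $\mathcal F_n$, for all $n\ge t$. For $u>0$ and $\mathcal F_t$-measurable $\ell$,*

$$\Pr\{X\ge\ell,\ \text{and }\mu_n(X)+u\sigma_n(X)<\ell\text{ for some }n\ge t\mid\mathcal F_t\}\le Q(u).$$

**Proof** Let $\tau$ be the first such $n$. On $\{\tau=n\}\in\mathcal F_n$ we have $\Pr\{X\ge\ell\mid\mathcal F_n\}\le Q(u)$. Sum over $n$. ∎

Define $\Lambda_t=\inf_{n\ge t}L_n$. For any fixed $x$ we have $\Lambda_1\ge\inf_n\mu_n(x)$, so $\mathbb E\Lambda_1\ge-2$ by Doob's $L_2$ inequality. Also, $\Lambda_{t+1}-\Lambda_t=(\Lambda_{t+1}-L_t)_+$.

**Lemma 2** *If $\beta_t\ge1$, then*

$$\mathbb E[\Lambda_{t+1}-\Lambda_t\mid\mathcal F_{t-1}]\ge\frac{Q(u_t)}{60\beta_t}\,\psi(\Delta_t).$$

**Proof** We may assume $s_t>0$. Put $u=u_t$, $w=\min\{1,\Delta_t/\sigma\}$, $z=w/(10u)$ and $\ell=L_t+s_tz$. Since the schedule is nondecreasing, $L_{n+1}\ge\mu_n(x_t)+u\sigma_n(x_t)$ for all $n\ge t$. Lemma 1 gives

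$$\Pr\{\Lambda_{t+1}\ge\ell\mid\mathcal F_t\}\ge\Pr\{f(x_t)\ge\ell\mid\mathcal F_t\}-Q(u).$$

We integrate this over $B=\{y_t\ge\mu_{t-1}(x_t)\}\in\mathcal F_t$. Given $\mathcal F_{t-1}$, the event $B$ has probability $1/2$, and it contains $\{f(x_t)\ge\ell,\ \epsilon_t\ge-\Delta_t\}$. Hence

$$\Pr\{\Lambda_{t+1}\ge\ell\mid\mathcal F_{t-1}\}\ge Q(u+z)\,(1-Q(w))-Q(u)/2.$$

By concavity, $1-Q(w)\ge(1+2w/3)/2$ on $[0,1]$. For $u\ge1$, the normal density at $u$ is at most $2uQ(u)$, so $Q(u+z)\ge(1-w/5)Q(u)$. Since $(1-w/5)(1+2w/3)\ge1+w/3$, the probability above is at least $wQ(u)/6$.

On this event, $\Lambda_{t+1}-\Lambda_t\ge s_tz=\Delta_tw/(10\beta_t)$. Multiplying the two bounds proves the lemma. ∎

## A.2. Proof of Theorem 3

Let $N(\rho)$ be the covering number of $D$ in the canonical pseudometric $(\mathbb E(f(x)-f(x'))^2)^{1/2}$. Sudakov's inequality states that $\rho\sqrt{\log N(\rho)}\le C\,\mathbb E\sup_Df$ (Ledoux & Talagrand, 1991, Theorem 3.18).

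**Lemma 3** *For every sequence of points,*

$$\limsup_{T\to\infty}\frac{\log T}{T}\sum_{t\le T}s_t^2\le CM^2,$$

*with an absolute constant $C$. For a continuous prior, the limit is zero.*

**Proof** Partition $D$ into $N(\rho)$ cells of canonical diameter at most $2\rho$. Suppose that the cell of $x_t$ contains $m\ge1$ earlier points. Regarding the design as fixed, the average of their observations predicts $f(x_t)$ with mean squared error at most $4\rho^2+\sigma^2/m$. This is an upper bound on $s_t^2$. Therefore

$$\sum_{t\le T}s_t^2\le4\rho^2T+N(\rho)\big(1+\sigma^2(1+\log T)\big).$$

By Sudakov's inequality, $N(\rho)\le\sqrt T$ for some $\rho=\mathcal O(M/\sqrt{\log T})$. This proves the first claim.

For a continuous prior and any $\eta>0$, dominated convergence lets us split $D$ into finitely many pieces, on each of which the expected oscillation of $f$ is at most $\eta$. Sudakov's inequality on each piece gives $\limsup_{\rho\to0}\rho\sqrt{\log N(\rho)}\le C\eta$. We may thus take $\rho=o(1/\sqrt{\log T})$. ∎

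Under the assumptions of Theorem 3, Lemma 3 gives $\liminf_t\Delta_t\le C'M$. Hence

$$\lim_t\Lambda_t=\liminf_tL_t\le\lim_tM_t+C'M.$$

The nonnegative increments of $\Lambda_t$ therefore have total expectation at most $(1+C')M+2$. Theorem 3 follows by summing Lemma 2 over $t$. ∎

## A.3. From Bonuses to Regret

**Lemma 4** *If $\beta_t\to\infty$, then $\max_D\mu_t\to f^*$ almost surely.*

**Proof** The selection rule gives $\max_D\sigma_{t-1}\le s_t+2M_{t-1}/u_t$. The left side is nonincreasing, and $\liminf_t s_t=0$ by Lemma 3. So $\max_D\sigma_t\to0$ almost surely.

For each $x$, it follows that $\mathbb E(f(x)-\mu_t(x))^2=\mathbb E\sigma_t^2(x)\to0$. The martingale $\mu_t(x)$ therefore converges almost surely to $f(x)$. Applying this on a countable separating set shows that $\liminf_t\max_D\mu_t\ge f^*$, and that $f^*$ is measurable with respect to the full history. Finally, $\max_D\mu_t\le\mathbb E[f^*\mid\mathcal F_t]\to f^*$. ∎

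Since $L_t\ge\max_D\mu_{t-1}$,

$$f^*-f(x_t)\le\big(f^*-\max_D\mu_{t-1}\big)+\Delta_t+\big(\mu_{t-1}(x_t)-y_t\big)+\epsilon_t.$$

The first term tends to zero by Lemma 4. The third terms are martingale differences with variance at most $1+\sigma^2$, and the fourth are i.i.d. and centered. Both have averages tending to zero almost surely. It remains to show that $T^{-1}\sum_{t\le T}\Delta_t\to0$.

For a continuous prior and $\beta_t=\mathcal O(\log t)$, this follows from Lemma 3 and the Cauchy–Schwarz inequality.

For a bounded prior, (2) gives $Q(u_t)/\beta_t\ge c/t$ for some $c>0$ and all large $t$. By Theorem 3, $\sum_t\psi(\Delta_t)/t<\infty$ almost surely. Kronecker's lemma yields $T^{-1}\sum_{t\le T}\psi(\Delta_t)\to0$. Now use $\Delta\le\eta+(\sigma/\eta)^2\psi(\Delta)$, valid for $0<\eta\le\sigma$, and let $\eta\to0$.

This proves sufficiency in Theorems 1 and 2. ∎

# B. Elementary Counterexamples

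## B.1. Bounded Schedules

Suppose that $u_t\le\bar u$ for all $t$. Let $f(x)=xG$ on $[0,1]$, with $G\sim N(0,1)$. Then $x_1=1$. With positive probability, $G>1$ while $y_1$ is so negative that $\mu_1(1)+\bar u\sigma_1(1)<0$. The algorithm then plays the uninformative point $0$ forever and has linear regret. Thus $\beta_t\to\infty$ is necessary in Theorems 1 and 2.

## B.2. Placing Arms on an Interval

Our other examples consist of countably many *arms* $a$, with jointly Gaussian values $f(a)$ whose variances are at most 1 and tend to zero. Take tent functions $\phi_a$ of height 1 on disjoint subintervals of $(0,1]$ that accumulate only at $0$. Set $f(x)=\sum_a\phi_a(x)f(a)$.

The kernel is continuous, and the paths are continuous except possibly at $0$. They are also continuous at $0$ if $f(a)\to0$.

On the support of $\phi_a$, the index equals $\phi_a(x)U_t(a)$. In each example there is always a nondegenerate arm independent of everything sampled so far, so $L_t>0$. Hence GP-UCB selects only peaks of tents, and it suffices to analyze it on the arms. We will use that an arm sampled $m$ times has posterior variance at most $\sigma^2/m$.

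## B.3. Proof of Proposition 1

Let $f(i)=G_i/\sqrt{2\log i}$ for $i\ge2$, with independent standard normal $G_i$. By the Borel–Cantelli lemmas, $\limsup_i|f(i)|=1$ and $f(i)>1$ infinitely often. So the prior is bounded, the maximum is attained, and $f^*>1$.

Choose $1<\theta<\theta'$ with $u_t\ge\theta'\sqrt{2\log(t+1)}$ for all large $t$. The event $\{f^*<\theta\}$ has positive probability, by independence and because $\sum_iQ(c\sqrt{2\log i})<\infty$ for every $c>1$. On this event, Lemma 4 gives $\max_D\mu_{t-1}<\theta$ for all large $t$.

Arms are first sampled in increasing order of $i$, and some arm $i\le t+1$ is unsampled before round $t$. Comparing indices with this arm gives

$$s_t\ge(1-\theta/\theta')\,(2\log(t+1))^{-1/2}$$

for all large $t$. Each arm is therefore sampled $\mathcal O(\log T)$ times by round $T$, uniformly over arms.

Since $\Pr\{f(i)>1/2\}\le i^{-1/4}$, Kronecker's lemma shows that almost surely only $o(T^{0.8})$ arms $i\le T+1$ have value above $1/2$. All but $o(T)$ rounds thus have regret at least $1/2$. ∎

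## B.4. Necessity in Theorem 2

Suppose that $\limsup_t\beta_t/\log t=\infty$. Choose $T_\nu\ge e^\nu$ with $\beta_{T_\nu}\ge\nu^4\log T_\nu$. For each $\nu\ge1$, take $2T_\nu$ arms with standard deviation $\alpha_\nu=1/(\nu\sqrt{\log T_\nu})$, all independent. Almost surely, for all large $\nu$, their absolute values are at most $3/\nu$. The prior is therefore continuous, and $f^*>0$ almost surely.

In each round $t\in(T_\nu,2T_\nu]$, one arm of group $\nu$ is still unsampled. For large $\nu$, this gives

$$s_t\ge\alpha_\nu-M_{t-1}/u_t\ge\alpha_\nu/2.$$

So each arm is sampled $\mathcal O(\nu^2\log T_\nu)=o(T_\nu)$ times in these rounds. Only finitely many arms have value above $f^*/2$. Hence $\limsup_TR_T/T\ge f^*/4$ almost surely. ∎

# C. Proof of Theorem 4

Together with Section B.1, this section proves necessity in Theorem 1. We build the prior from independent finite blocks $\nu=1,2,\dots$, where block $\nu\ge2$ causes linear regret in the rounds $(T_\nu,2T_\nu]$. We first define the blocks and a high-probability event for each. The rest of the argument is deterministic.

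## C.1. Construction

Suppose that the earlier blocks have been fixed. Block $\nu$ has parameters

$$r=r_\nu=2^{-\nu}/1000,\qquad b=b_\nu=1-8r_\nu.$$

Thus $b_\nu>0.99$ and $b_\nu+2r_\nu<b_{\nu+1}<1$. We next choose a large constant $W$. Then we choose a large $T=T_\nu$ from a sequence along which the expression in (2) tends to infinity. Asymptotic notation refers to this last choice.

Define $u>0$ by $u^2=\min\{\beta_T,2\log T\}$. Then

$$u\le u_T,\qquad u^2=(2-o(1))\log T,\qquad TQ(u)=o(u^2). \tag{3}$$

Let $J=\lfloor ru^2\rfloor$ and $n=\lceil u^4\rceil$. For $0\le j\le J$ and $1\le l\le J$, set

$$\alpha_j=\frac1u\Big(b+\frac{W+1-j/2}{u^2}\Big),\qquad \delta_l=u^{-4}10^{-4l},\qquad \kappa_l=\frac{u\delta_l}{100}.$$

For large $T$, we have $0.99\le u\alpha_j\le1$ and $\delta_l,\kappa_l\ge T^{-1/50}$.

The block uses the following independent standard normal variables:

- *floor variables* $p_i$, for $1\le i\le\lfloor\sqrt T\rfloor$;
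- *decoy variables* $g_{j,i}$, for $0\le j\le J$ and $1\le i\le2T$;
- the coordinates $h_{l,m}$ of the *keys* $h_1,\dots,h_J\in\mathbb R^n$.

Define $\zeta$ by $\lfloor\sqrt T\rfloor Q(\zeta)=W$, so that $\zeta^2\sim u^2/2$. There are three kinds of arms.

1. *Floor arms* have the values $bp_i/\zeta$. They keep the algorithm away from the rest of the block until $u_t$ is close to $u$.

2. *Base arms* are triples $a=(j,i,v)$, where $v=(v_1,\dots,v_j)$ and $v_l\in\{\pm1\}^n$. Their values are
$$f(a)=\alpha_jg_{j,i}+\frac1{nu^2}\sum_{l\le j}\langle v_l,h_l\rangle.$$

3. *Probes* $(a,l,m,\pm)$ exist for every base arm $a$, every $l\le J$ and every $m\le n$. Their values are
$$(1-\kappa_l)f(a)\pm\delta_lh_{l,m}.$$

A variable is *untouched* as long as it has not appeared in the formula of a sampled arm. Under the posterior, untouched variables are standard normal and independent of all other variables. In every round $t\le2T$, each family $j$ still has an untouched decoy variable. In particular,

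$$L_t\ge u_t\alpha_0\qquad(t\le2T). \tag{4}$$

Each key contributes prior variance $1/(nu^4)\le u^{-8}$ to a base arm, whereas

$$\alpha_{j-1}^2-\alpha_j^2\ge0.99\,u^{-4}. \tag{5}$$

Base arms and probes therefore have prior standard deviation at most $\alpha_0+u^{-4}$.

All prior standard deviations in the block are $o(1)$. We take $T$ so large that they are smaller than $1/\nu$ and than the value of $\alpha_0$ in every earlier block. By (4) and induction on $t$, **no block after block $\nu$ is sampled in the first $2T_\nu$ rounds.**

## C.2. A High-Probability Event

We will use the bound $Q(z+x)\le e^{-zx}Q(z)$ for $z,x\ge0$.

**Lemma 5** *There is an absolute constant $C_0$ such that, for a standard normal $G$, any filtration $(\mathcal G_t)$ and $z\ge2$,*

$$\Pr\{\sup_t\mathbb E[G\mid\mathcal G_t]\ge z\}\le C_0Q(z).$$

**Proof** Put $z'=z-1/z$. Doob's inequality for the submartingale $(\mathbb E[G\mid\mathcal G_t]-z')_+$ bounds the probability by $z\,\mathbb E(G-z')_+\le(z/z')Q(z')\le C_0Q(z)$. ∎

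**Lemma 6** *If $W$ and then $T$ are large enough, the following statements hold together with probability at least $1-\eta2^{-\nu}$, whatever the other blocks are.*

*(E1) For all $t$ and all variables of the block,*

$$|\mu_t(p_i)|\le\zeta(1+W/u^2),\qquad|\mu_t(g_{j,i})|\le(1+r/2)u,\qquad|\mu_t(h_{l,m})|\le u/400,$$

*and $0.75n\le\mathbb E[\|h_l\|_1\mid\mathcal F_t]\le n$. The same bounds hold for the true values.*

*(E2) At most $T^{0.76}$ decoy variables exceed $u/2$.*

*(E3) Some floor arm has value at least $b$, and $L_t\ge b$ in every round with $u_t\ge0.9u$.*

*(E4) There are fewer than $J$ pairs $(g,d)$, where $g$ is a decoy variable touched by round $2T$ and $d\ge0$ is an integer, such that*

$$\sup_t\mu_t(g)\ge u+\frac{d/10-2W-5}{u}. \tag{6}$$

**Proof** *(E1).* Apply Lemma 5 and a union bound. For the floor variables, the failure probability is at most an absolute constant times $We^{-W/3}$. For the decoy variables it is $T^{1-(1+r/2)^2+o(1)}$. For the key coordinates it is $\mathcal O(nJ\,Q(u/400))=o(1)$. The norm $\|h_l\|_1$ has mean $n\sqrt{2/\pi}$ and variance at most $n$. By Doob's inequality, the last condition fails for some $l$ with probability $\mathcal O(J/n)=o(1)$.

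*(E2).* The expected number of such variables is $T^{3/4+o(1)}$. Apply Markov's inequality.

*(E3).* With probability at least $1-e^{-W}$, some $p_i\ge\zeta$. By Lemma 1, the probability that some floor arm of value at least $b$ ever has $\mu_t+0.9u\sigma_t<b$ is at most $\sqrt T\,Q(0.9u)=o(1)$.

*(E4).* Each round touches at most one new decoy variable. Given the past, this variable is standard normal. By Lemma 5, applied conditionally, the expected number of pairs is at most

$$2TC_0\sum_{d\ge0}Q\Big(u+\frac{d/10-2W-5}{u}\Big)=\mathcal O(TQ(u)),$$

with a constant depending on $W$. By (3), this is $o(J)$. Apply Markov's inequality. ∎

From now on, assume that (E1)–(E4) hold for all blocks. This has probability at least $1-\eta$.

By (E1), all values and posterior means of arms in block $\nu$ are at most $b_\nu+2r_\nu<1$ in absolute value. Together with (E3), this gives $f^*=1$. By the zero–one law of Section 2.1, the prior is bounded.

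## C.3. The Keys Are Reached Slowly

Fix a block $\nu\ge2$. When discussing round $t$, we abbreviate $\mu_{t-1}$ to $\mu$.

**Lemma 7** *If a base arm or probe of the block is sampled in round $t$, then $u_t\ge u-2(W+2)/u$.*

**Proof** By monotonicity of the schedule, it suffices to consider the first such round. All decoy variables and keys are then untouched, so

$$L_t\le u_t(\alpha_0+u^{-4})\le\frac{u_t}{u}\Big(b+\frac{W+2}{u^2}\Big)\le\frac{u_t}{u}.$$

Since $t>2T_{\nu-1}$, (E3) for the preceding block gives $L_t\ge0.99$. Hence $u_t\ge0.99u$. Now (E3) for the present block gives $L_t\ge b$, and the claim follows from the middle bound in the display. ∎

Let $\tau_l$ be the first round in which a coordinate of one of the keys $h_l,\dots,h_J$ is touched.

**Lemma 8** *Suppose that $t=\tau_l\le2T$ and $u_t\le1.02u$. Then the decoy variable $g_{j,i}$ of the arm $x_t$ has $j<l$ and satisfies (6) with $d=l-1-j$.*

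**Proof** The arm $x_t$ is a base arm $a=(j,i,v)$ or a probe built on such an arm. By Lemma 7 and (E3), we have $u_t\ge0.99u$ and $L_t\ge0.99$. We compare $x_t$ with four competitors.

*Step 1: $j<l$.* Suppose that $j\ge l$. Then $g_{j,i}$ and $h_l,\dots,h_J$ are untouched before round $t$. Replace $a$ by $(l-1,i',(v_1,\dots,v_{l-1}))$, where $g_{l-1,i'}$ is untouched, and keep the probe label if there is one.

The posterior mean does not change. By (5), the posterior variance increases by at least

$$(1-\kappa_1)^2(0.99u^{-4}-u^{-8})-\frac{2\delta_1}{nu^2}>0.$$

The last term bounds twice the covariance between the removed keys and the probe coordinate. The new arm thus has a larger index, a contradiction.

Consequently $j<l$, and $x_t$ is a probe $(a,l',m,\pm)$ with $l'\ge l$ and $h_{l',m}$ untouched.

*Step 2: $f(a)$ is known accurately.* Write $s=\sigma_{t-1}(a)$, $\lambda=1-\kappa_{l'}$ and $\delta=\delta_{l'}$. Then

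$$L_t=\lambda\mu(a)+u_t\sqrt{\lambda^2s^2+\delta^2}\le\lambda U_t(a)+u_t\min\Big\{\delta,\frac{\delta^2}{2\lambda s}\Big\}.$$

As $L_t\ge0.99$, we get $\lambda U_t(a)\ge0.98$. As $L_t\ge U_t(a)$, we then get

$$s\le\frac{u_t\delta^2}{2\lambda U_t(a)\kappa_{l'}}\le53\delta.$$

In particular $\mu(a)>0$, and

$$L_t\le\mu(a)+54u_t\delta. \tag{7}$$

*Step 3: the earlier keys have been learned.* Let $q<l$ and $m'\le n$. Consider the probe $(a,q,m',\pm)$, with the sign that gives its last term a nonnegative posterior mean. Its index is at least

$$\mu(a)-\kappa_q+u_t\big(\delta_q\sigma_{t-1}(h_{q,m'})-s\big).$$

Comparing with (7), and using $\delta/\delta_q\le10^{-4}$, we obtain

$$\sigma_{t-1}(h_{q,m'})\le\frac{u}{100u_t}+\frac{107\delta}{\delta_q}<0.05.$$

By (E1), it follows that

$$\|\mu(h_q)\|_1\ge\mathbb E[\|h_q\|_1\mid\mathcal F_{t-1}]-0.05n\ge0.7n.$$

*Step 4: the decoy variable is exceptional.* Let $d=l-1-j$. Form a base arm $a'$ in family $l-1$ with an untouched decoy variable, extending $v$ by the signs of $\mu(h_{j+1}),\dots,\mu(h_{l-1})$. By Step 3,

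$$U_t(a')\ge\mu(a)-\alpha_j\mu(g_{j,i})+0.7d/u^2+u_t\alpha_{l-1}.$$

Also, $u_t(\alpha_j-\alpha_{l-1})\le0.51d/u^2$. Comparing with (7) gives

$$\alpha_j\mu(g_{j,i})\ge u_t\alpha_j+0.19d/u^2-54u_t\delta_1.$$

Dividing by $\alpha_j\in[0.99/u,1/u]$ yields $\mu(g_{j,i})\ge u_t+(0.19d-1)/u$. Lemma 7 now gives (6). ∎

## C.4. The Algorithm Does Not Settle

**Lemma 9** *Let $s_*=T^{-1/10}$. Then $s_t>s_*$ for all $t\in(T,2T]$.*

**Proof** Suppose that $s_t\le s_*$ in such a round. By (4) and $u_t\ge u$,

$$1\ge\mu(x_t)\ge u_t(\alpha_0-s_*)>b+W/u^2.$$

It follows that $u_t\le1.02u$. By (E1), it also follows that $x_t$ is neither a floor arm nor an arm of an earlier block. Later blocks are not sampled by this time. So $x_t$ is a base arm or probe of block $\nu$.

Suppose that $x_t$ is a probe $(a,l,m,\pm)$. By (E1), $\delta_l|\mu(h_{l,m})|\le\kappa_l/4$. Hence $\mu(a)\ge0.9$, and

$$\mu(a)-\mu(x_t)\ge0.65\kappa_l>u_ts_*.$$

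Then $a$ has a larger index than $x_t$, which is impossible. So $x_t$ is a base arm $a$.

If $h_{J,1}$ were untouched before round $t$, the probe $(a,J,1,+)$ would have index at least

$$\mu(a)-\kappa_J+u_t\delta_J>\mu(a)+u_ts_*\ge L_t.$$

This is also impossible. Therefore $\tau_1\le\dots\le\tau_J<t$.

By monotonicity of the schedule, Lemma 8 applies to every $l\le J$. Each $l$ provides a pair $(g_{j,i},d)$ as in (E4). These $J$ pairs are distinct, because $l=j+d+1$. This contradicts (E4). ∎

We can now bound the regret. Call a round $t\in(T,2T]$ *good* if $f(x_t)>2/3$. By (E1), a base arm or probe of block $\nu$ can have such a value only if its decoy variable exceeds $u/2$. By (E2), the arms sampled in good rounds are therefore linear combinations of at most $T^{0.77}$ variables in total. This count includes the floor variables, the keys and the earlier blocks.

The kernel matrix of the good rounds thus has rank at most $T^{0.77}$ and trace at most $T$. Apply (1) to the points of the good rounds alone. Omitting the other points can only increase posterior variances. If there are $N$ good rounds, Lemma 9 gives

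$$N\log(1+\sigma^{-2}T^{-1/5})\le T^{0.77}\log(1+\sigma^{-2}T).$$

Hence $N=o(T)$. Every other round in $(T,2T]$ has regret at least $1/3$. For large enough choices of $T_\nu$, we obtain $R_{2T_\nu}\ge T_\nu/4$ for all $\nu\ge2$, on an event of probability at least $1-\eta$. Placing the arms on $[0,1]$ as in Section B.2 completes the proof of Theorem 4. ∎
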